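# Approximate Capacity Region of a Planar Uplink Network with Base Station Selection and No Transmitter CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uplink cellular network is usually optimized by choosing each user's base station (BS) and transmit covariance, with all interference treated as noise. We determine how much this architecture, with time sharing, can lose against the best possible code. The users and the non-cooperating BSs are placed arbitrarily in the plane and have $M$ antennas each. We assume a path loss exponent above two, bounded shadowing and fast Rayleigh fading that are unknown to the transmitters, equal average power budgets, and a nominal SNR of at least 0 dB at each user's nearest BS. We first bound the capacity region by an explicit polytope, obtained by counting dyadic squares. We then show that randomized BS selection and power control achieve this bound within a factor $O(\log\log(16K\cdot\mathrm{SNR}))$, where SNR is the largest nominal link SNR and $K$ is the largest number of users in a unit grid square. This order is optimal for the architecture. The constants depend only on the path loss exponent and the shadowing bound.

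## I. Introduction

Picture a heterogeneous network (HetNet) whose BSs were installed wherever they were needed, so that cell sizes span many orders of magnitude. Hong and Luo [1] formulate the management of its uplink as a joint choice of BS associations and linear precoders, with interference treated as noise. They observe that a change of association can turn a strong interference link into a useful one. They also prove that weighted sum rate (WSR) maximization remains NP-hard, and they compute stationary solutions through a pricing game. They close by asking how far one can go with inexact channel state information (CSI) or with long-term statistics alone.

We study the fundamental form of that question. What can *any* code achieve with such coarse knowledge, and how close do BS selection and power control come?

Existing guarantees for association are measured against other schemes that treat interference as noise. References [2], [3] meet signal to interference plus noise ratio (SINR) targets with minimum power. Reference [4] solves the max-min problem for single-antenna users, and [5] compares association rules in Poisson networks. For fixed links in arbitrary planar positions, Kesselheim [6] approximates the largest feasible link set within a constant. Halldórsson and Tonoyan [7] obtain doubly logarithmic ratios for weighted and rate-adaptive scheduling. None of these results limits what other codes can do.

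Information theoretic results do provide such limits, under additional conditions. Treating interference as noise is approximately optimal when the cross links are weak enough [8], [9]. It achieves a guaranteed fraction of capacity in certain random networks [10]. With finite precision CSI, Chan, Wang and Jafar [11] show that in a certain regime its worst-case loss in sum generalized degrees of freedom, against cooperating transmitters, is logarithmic in the number of users. Their converse rests on the aligned images bound of Davoodi and Jafar [12], and concerns a fixed network at SNR tending to infinity. For arbitrary dense placements, Niesen [13] approximates the capacity region within a factor logarithmic in the number of nodes. His scheme uses ergodic interference alignment [14], which requires instantaneous transmitter CSI. We know of no comparable result for arbitrary planar placements without transmitter CSI.

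Under the model summarized in the abstract and specified in Section II, we obtain the following results.

1. We prove an explicit outer bound on the capacity region. It holds for all codes, including those that split a user's message among many BSs. The main tool is a sequential form of the aligned images bound. Comparing receivers in pairs, as in [12], costs a term of order $\log\log\mathrm{SNR}$ per receiver. Our form costs a constant per receive antenna.

2. We achieve the outer bound within a factor of order $\Lambda=\log\log(16K\cdot\mathrm{SNR})$, using only scheduling, power control and BS selection. For any weights, a polynomial time randomized algorithm attains this fraction of the information theoretic optimal WSR. Each user chooses among nearby BSs by a random walk, which keeps long links from concentrating near any short link.

3. We show that the order $\Lambda$ cannot be improved when interference is treated as noise.

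We remark that our codes must work for every admissible shadowing, in the spirit of topological interference management [15]. If the shadowing is known and each user has one BS, the comparison still holds up to an additive $O(M)$ per user. Unlike [1], we allow time sharing, and the precoders cannot depend on the fading.

Section II gives the model and the main results. Section III proves the outer bound, and Section IV develops the algorithm. Section V gives examples and proves tightness. Section VI concludes.

*Notations*: Logarithms are natural. A *dyadic square* is a set $[i2^k,(i+1)2^k)\times[j2^k,(j+1)2^k)$ with integers $i,j,k$, and $|u|$ is the side of a square $u$. Its *children* are its four quarters. All squares below are dyadic. The symbols $c,C$ denote positive constants that depend only on the parameters $\beta,\kappa$ below and may change from line to line. The same applies to $O(\cdot)$. We write $[x]^+=\max(x,0)$.

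## II. System Model, Problem Formulation and Main Results

User $n\in\mathcal N=\{1,\dots,N\}$ is located at $x_n\in\mathbb R^2$. We identify the BSs with a set $\mathcal Q\subset\mathbb R^2$ of $Q$ points. Every node has $M$ antennas. At time $t$, BS $q$ receives

$$\mathbf y_q(t)=\sum_{n}\mathbf H_{q,n}(t)\mathbf s_n(t)+\mathbf z_q(t),\qquad \mathbf H_{q,n}(t)=\sqrt{g_{q,n}}\,\mathbf F_{q,n}(t).$$

Let $q_n$ be a BS nearest to user $n$, and let $d_n=|q_n-x_n|$. We fix $\beta>2$ and $\kappa>1$ and assume the following.

**A-1)** The gains satisfy $\kappa^{-1}\le g_{q,n}|q-x_n|^{\beta}\le\kappa$. The users know all positions, but not the gains.

**A-2)** The entries of $\mathbf F_{q,n}(t)$ and $\mathbf z_q(t)$ are i.i.d. $\mathcal{CN}(0,1)$ across links and time. Each BS knows its own gains and fading. The users know neither, and receive no feedback.

**A-3)** Every user has average power budget $1$, and $0<d_n\le1$.

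Thus the unit of length is the distance at which the nominal SNR is 0 dB. Let $\mathrm{SNR}=\max_n d_n^{-\beta}$, let $K$ be the largest number of users in a unit square, and put

$$\Lambda=\log\log(16K\cdot\mathrm{SNR}).$$

In a code of length $T$, user $n$ splits its message into independent uniform parts $\omega_{q,n}$, $q\in\mathcal Q$, with total rate $R_n$. It encodes them subject to $\sum_t\mathbb E\|\mathbf s_n(t)\|^2\le T$. BS $q$ decodes the parts addressed to it from its own observations. Common randomness is allowed. A tuple $\mathbf R=(R_n)$ is *achievable* if one sequence of encoders gives vanishing error probability for each gain matrix in A-1). The *capacity region* $\mathcal C$ is the closure of the set of achievable tuples.

The architecture of [1] uses transmit covariances $\mathbf S=(\mathbf S_n)$ and an association $\mathbf a=(a_n)$. It guarantees user $n$ the rate

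$$R_n(\mathbf S;\mathbf a)=\inf_g\ \mathbb E\log\det\big(\mathbf I+\mathbf H_{a_n,n}\mathbf S_n\mathbf H_{a_n,n}^H\mathbf C_n^{-1}\big),\qquad \mathbf C_n=\mathbf I+\sum_{m\ne n}\mathbf H_{a_n,m}\mathbf S_m\mathbf H_{a_n,m}^H .$$

A *schedule* is a finitely supported random pair $(\mathbf S,\mathbf a)$, independent of the channels, with $\mathbb E\operatorname{Tr}\mathbf S_n\le1$. Let $\mathcal R$ be the closure of the set of nonnegative tuples dominated by the expected rates of some schedule. This set is convex, and Gaussian random coding gives $\mathcal R\subseteq\mathcal C$.

We now define the polytope. Put $\theta=(\beta-2)/2$, and let $\ell_n$ be the power of two with $d_n\le\ell_n<2d_n$. For $n\in\mathcal A\subseteq\mathcal N$, let $h_n(\mathcal A)$ be the least power of two $h\ge1$ such that the unit square containing $x_n$ holds at most $h^\theta$ users of $\mathcal A$. The *column* of $n$ consists of the squares $u\ni x_n$ with $\ell_n\le|u|\le h_n(\mathcal A)$. Let $\mathcal U(\mathcal A)$ be the set of squares that belong to the column of some user in $\mathcal A$. Define

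$$f(\mathcal A)=\#\,\mathcal U(\mathcal A),\qquad \mathcal P=\Big\{\mathbf R\ge0:\ \sum_{n\in\mathcal A}R_n\le f(\mathcal A)\ \text{ for all }\mathcal A\subseteq\mathcal N\Big\}.$$

**Theorem 1.** *Under A-1)–A-3),*

$$\frac{cM}{\Lambda}\,\mathcal P\ \subseteq\ \mathcal R\ \subseteq\ \mathcal C\ \subseteq\ CM\,\mathcal P .$$

*In particular, $\mathcal C\subseteq C\Lambda\,\mathcal R$. For any nonnegative weights, a schedule whose WSR is at least $c/\Lambda$ times the maximum over $\mathcal C$ can be sampled with a number of real operations polynomial in $N$, $Q$ and $\log\mathrm{SNR}$.*

The inclusion holds for all users simultaneously. It therefore also compares the optimal minimum, harmonic mean and geometric mean rates.

**Theorem 2.** *For every $M$, there are networks satisfying A-1)–A-3), with $\Lambda$ arbitrarily large, for which $\mathcal C\not\subseteq c\Lambda\,\mathcal R$.*

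## III. Outer Bound for Arbitrary Codes

### A. The Contribution of One Receiver

Let $\Omega$ be a finite-valued collection of messages and let $U$ be side information. Suppose the transmitted signals are functions of $(\Omega,U)$. For a gain vector $g=(g_n)$, let $O_g$ consist of the outputs and fading matrices of a receiver with these gains. Its fading and noise are independent of $(\Omega,U)$. Define

$$V_g(U)=\sum_{t=1}^T\mathbb E\log\Big(1+\sum_n g_n\operatorname{Var}(\mathbf s_n(t)\mid U)\Big),$$

where $\operatorname{Var}$ is the trace of the covariance matrix.

The next lemma adds a decoded message to the side information, and pays for it by a decrease of $V_g$. Its proof is in Appendix A.

**Lemma 1.** *For every function $\omega$ of $\Omega$, there is side information $U'$ that includes $(U,\omega)$ and satisfies*

$$I(\Omega;U'\mid U)\le(M+1)\big(V_g(U)-V_g(U')\big)+13MT+H(\omega\mid O_g,U).$$

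We also need to move between receivers. For $L\ge1$, call $g$ and $g'$ *$L$-close* if $\sum_n[g'_n-Lg_n]^+\le L$ and $\sum_n[g_n-Lg'_n]^+\le L$. For nonnegative numbers $v_n$,

$$1+\sum_n g'_nv_n\le\Big(L+\sum_n[g_n'-Lg_n]^+v_n\Big)\Big(1+\sum_n g_nv_n\Big).$$

By Jensen's inequality and the power constraint, $L$-close vectors therefore satisfy

$$|V_g(U)-V_{g'}(U)|\le T\log(2L)\quad\text{for every }U.\tag{1}$$

### B. Grouping and Ordering the BSs

We use the shadowing uncertainty to make nearby BSs statistically identical, and then visit the resulting groups along a tree. The grouping resembles the far field approximation of multipole methods [16].

**Proposition 1.** *Every $\mathbf R\in\mathcal C$ satisfies $\sum_{n\in\mathcal A}R_n\le CMf(\mathcal A)$ for all $\mathcal A\subseteq\mathcal N$.*

*Proof.* Fix $\mathcal A$ and write $h_n=h_n(\mathcal A)$. Reveal the messages of all other users to every BS, so that their signals can be removed. Let $\Omega$ denote the messages of $\mathcal A$.

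Put $\Phi(y)=\sum_{n\in\mathcal A}(h_n+|x_n-y|)^{-\beta}$. The users in a unit square $z$ contribute at most $(1+\operatorname{dist}(y,z))^{\theta-\beta}$ to this sum. We have $\beta-\theta>2$, and at most $f(\mathcal A)$ unit squares are occupied. Hence

$$\sup_y\Phi(y)\le C,\qquad \sum_{\text{unit squares }z}\ \sup_{y\in z}\Phi(y)\le Cf(\mathcal A).\tag{2}$$

**Step 1)** We form the groups. Fix $B\ge4$ with $(1+2/B)^\beta\le\kappa$. Let $\mathcal T$ be the set of squares $u$ that contain a BS and satisfy

$$|u|\le h_n\quad\text{and}\quad\operatorname{dist}(x_n,u)\le B|u|\qquad\text{for some }n\in\mathcal A.$$

For such a pair, $d_n\le(B+2)|u|$. The square of side $\max(|u|,\ell_n)$ in the column of $n$ thus has side at most $C|u|$, and it lies within $B|u|$ of $u$. It follows that $\#\mathcal T\le Cf(\mathcal A)$.

If a square of $\mathcal T$ contains BS $q$, take the smallest one and let $v(q)$ be its child containing $q$. The BSs with the same $v(q)$ form a *group*. There are at most $4\#\mathcal T$ groups. The remaining BSs are *ungrouped*.

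Call user $n$ *strong* for a square $u$ if $|u|\le h_n$ and $\operatorname{dist}(x_n,u)\le Bh_n$. Call it strong at BS $q$ if $q$ is grouped and $n$ is strong for $v(q)$. Otherwise call it *weak* at $q$. Then

$$n\text{ strong at }q\ \Rightarrow\ \operatorname{dist}(x_n,v(q))>B|v(q)|,\qquad n\text{ weak at }q\ \Rightarrow\ |x_n-q|>Bh_n.\tag{3}$$

The first implication holds because $v(q)\notin\mathcal T$. For the second, suppose $|x_n-q|\le Bh_n$. The square of side $h_n$ containing $q$ is then in $\mathcal T$. So $|v(q)|<h_n$, and $n$ is strong at $q$.

Split each group, and the set of ungrouped BSs, into *subgroups* according to their unit squares. Choose a representative BS in every group and every subgroup. Set $g_{q,n}=|q'-x_n|^{-\beta}$, where $q'$ represents the group of $q$ if $n$ is strong at $q$, and represents its subgroup otherwise. By (3) these gains satisfy A-1), so the code must work for them.

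**Step 2)** We dispose of the weak signals. For each subgroup, create a receiver that hears only its weak users, with doubled gains. For each group, create a receiver that hears only its strong users, with doubled gains. Adding the two outputs and dividing by $\sqrt2$ reproduces the channel law of any BS in the subgroup. An ungrouped BS is simulated from its weak receiver and independent noise.

Let $U_0$ contain the common randomness, the messages outside $\mathcal A$, and the observations of all weak receivers. A weak receiver with representative $q'$ has total gain at most $C\Phi(q')$. It thus provides at most $CMT\Phi(q')$ nats about $\Omega$.

A group with $|v(q)|<1$ is a single subgroup. Each unit square contains at most one further subgroup, namely its BSs that lie in no square of $\mathcal T$ of side at most $1$. The receivers are conditionally independent given the signals, so (2) yields

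$$I(\Omega;U_0)\le CMTf(\mathcal A).\tag{4}$$

**Step 3)** We build a tree whose nodes are the squares of $\mathcal T$, the squares $v(q)$, and an extra root. The parent $u^+$ of a square $u$ is the smallest square of $\mathcal T$ strictly containing it, or the root if there is none. Define a gain vector $\phi^u$ by

$$\phi^u_n=(|u|+\operatorname{dist}(x_n,u))^{-\beta}\quad\text{if $n$ is strong for $u$},$$

and $\phi_n^u=0$ otherwise. No user is strong for the root.

We claim that $\phi^u$ and $\phi^{u^+}$ are $C$-close. Fix $y\in u$. There are three cases in which a coordinate is nonzero.

- *User $n$ is strong for both.* Either $|u|=|u^+|/2$, or the child of $u^+$ containing $u$ is not in $\mathcal T$. In the latter case $\operatorname{dist}(x_n,u)>B|u^+|/2$. In both cases, $\phi_n^u$ and $\phi_n^{u^+}$ are within a constant factor.
- *It is strong only for $u^+$.* Then $|x_n-y|>Bh_n\ge B|u^+|$. Hence $\phi_n^{u^+}\le C(h_n+|x_n-y|)^{-\beta}$.
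- *It is strong only for $u$.* Then $u^+$ is the root or $|u^+|>h_n$. The square of side $h_n$ containing $u$ belongs to $\mathcal T$, so it must be $u$ itself. Hence $\phi_n^u\le C(h_n+|x_n-y|)^{-\beta}$.

The last two cases contribute at most $C\Phi(y)\le C$ in total, which proves the claim. By (3), the gain vector of the strong receiver of a group $v$ is also $C$-close to $\phi^v$.

**Step 4)** Traverse the tree depth first, starting at the root with side information $U_0$. On the first visit to each group, apply Lemma 1 with a fresh copy of its strong receiver. Take $\omega$ to be all messages addressed to that group. By Step 2) and Fano's inequality, the last term in Lemma 1 is $o(T)$.

The potential $V$ is zero at the start and is never negative. By (1), each of the $O(f(\mathcal A))$ changes of gain vector increases it by at most $CT$. The sum of its decrements in Lemma 1 is therefore at most $CTf(\mathcal A)$. Together with (4), the final side information $U_*$ satisfies

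$$I(\Omega;U_*)\le CMTf(\mathcal A)+o(T).$$

It contains every message addressed to a grouped BS, and the other messages can be decoded from $U_0$. Thus $H(\Omega\mid U_*)=o(T)$. Dividing by $T$ completes the proof. ∎

## IV. Joint BS Selection and Power Control

### A. Decomposition of the Weighted Sum Rate

Fix weights $w_1\ge\dots\ge w_N\ge w_{N+1}=0$, relabeling the users if necessary. Put $\mathcal A_k=\{1,\dots,k\}$. The sets $\mathcal U(\mathcal A_k)$ increase with $k$. We say that user $k$ *owns* the squares that first appear in $\mathcal U(\mathcal A_k)$, and we give them the value $W(u)=w_k$. Other squares have value zero. Every $\mathbf R\in\mathcal P$ satisfies

$$\sum_nw_nR_n\le\sum_k(w_k-w_{k+1})f(\mathcal A_k)=\sum_uW(u).\tag{5}$$

Our goal is a schedule with WSR at least $(cM/\Lambda)\sum_uW(u)$.

We use only isotropic covariances $\mathbf S_n=(p_n/M)\mathbf I$. For these,

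$$R_n(\mathbf S;\mathbf a)\ge cM\log(1+\mathrm{SINR}_n),\qquad \mathrm{SINR}_n=\frac{p_n|a_n-x_n|^{-\beta}}{1+\sum_{m\ne n}p_m|a_n-x_m|^{-\beta}}.\tag{6}$$

Indeed, the log determinant in the rate is convex in $\mathbf C_n$ [17], so we may replace $\mathbf C_n$ by its mean. A uniformly chosen eigenvalue of $\mathbf F\mathbf F^H/M$ has mean $1$ and second moment $2$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. This gives (6).

Let $e_n$ be the minimum of $1$ and the distance from $x_n$ to the closest BS that is at least $2d_n$ away. If there is no such BS, put $e_n=1$. For an integer $D\ge1$, the *stack* of user $n$ consists of the $D$ squares containing $x_n$ with sides

$$\ell_n,\ 2\ell_n,\ \dots,\ \rho_n:=2^{D-1}\ell_n .$$

A set of users $\mathcal L$ is *$D$-regular* if no square belongs to two of their stacks, and every $n\in\mathcal L$ has $\rho_n\le1$ and $e_n\le2^{2D+2}\ell_n$.

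The first condition leaves room around each user. The last supplies an alternative BS, unless $\ell_n$ is already near the largest scale. The following lemma is proved in Appendix B.

**Lemma 2.** *One can compute in polynomial time an integer $D$ and a $D$-regular set $\mathcal L$ such that*

$$\sum_{|u|\le1}W(u)\le C\Lambda D\sum_{n\in\mathcal L}w_n.$$

Fix such a set. Order it by nonincreasing $\ell_n$, and write $n\prec m$ if $n$ comes before $m$. Since the stacks share no square, we have two packing bounds.

**P-1)** If $\sigma$ is a power of two and $r\ge\sigma$, a disc of radius $r$ contains at most $C(r/\sigma)^2$ users of $\mathcal L$ with $\ell_n\le\sigma\le\rho_n$.

**P-2)** If $r\ge\rho_m$, a disc of radius $r$ contains at most $C(r/\rho_m)^2$ users $n\prec m$ with $\ell_n\le r$.

The second follows by summing the first over the possible values of $\sigma=\max(\rho_m,\ell_n)$.

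### B. Random BS Selection

Each user $n\in\mathcal L$ independently performs the following walk. It starts at $z_0=q_n$, with $r_0=4\ell_n$. At step $i\ge1$, it finds a farthest BS $z'$ within distance $r_{i-1}/4$ of $z_{i-1}$. If $z'=z_{i-1}$, it stops and sets $a_n=z_{i-1}$. Otherwise it sets $r_i=|z'-z_{i-1}|$ and chooses $z_i$ uniformly from $\{z_{i-1},z'\}$. This adapts the construction of Cantor subsets of uniformly perfect sets [18].

The step lengths $r_i$ decrease by a factor of at least four. So the walk stops after at most $Q^2$ steps, and

$$|a_n-x_n|\le3\ell_n.\tag{7}$$

Let $G_n(s)$ be the number of steps $i\ge1$ with $r_i\ge8s$. For $n\prec m$, say that $n$ *blocks* $m$ if

$$s\le2^{G_n(s)}\rho_m,\qquad\text{where } s=|q_m-a_n|.$$

The guard zone grows with the number of random choices made above scale $s$. These same choices make it unlikely that the walk ends near any given user. Appendix C turns this balance into the following lemma.

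**Lemma 3.** *There is a constant $C_0\ge1$ such that the expected number of users blocking any given $m\in\mathcal L$ is at most $C_0$. Moreover, for every $n\in\mathcal L$ and every outcome of its walk,*

$$\sum_{m\succ n,\ m\text{ not blocked by }n}\Big(\frac{\rho_m}{|q_m-a_n|}\Big)^{\beta}\le CD.\tag{8}$$

### C. Power Control

Put $\psi_k(y)=(\ell_k+|x_k-y|)^{-\beta}$ and $\gamma=c_02^{D/2}$, where $c_0$ is a sufficiently small constant. Table I gives the complete procedure. Step S3) and its interference analysis follow Kesselheim [6].

**Table I. The schedule for a $D$-regular set**

| Step | Operation |
|---|---|
| S1) | Each $n\in\mathcal L$ selects $a_n$ by its random walk. |
| S2) | Mark each user of $\mathcal L$ independently with probability $1/(2C_0)$. A marked user is *active* if no marked user blocks it. All other users are silent. |
| S3) | For the active users, in the order $\prec$, set $I_m=1+\sum_{k\prec m}p_k\psi_k(x_m)$ and $p_m=\gamma\ell_m^\beta I_m$. |

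**Proposition 2.** *The procedure in Table I always gives $p_n\le1$. Every $n\in\mathcal L$ has expected rate at least $cMD$.*

*Proof.* By Lemma 3, each user is active with probability at least $1/(4C_0)$. All sums below range over active users. For $k\prec m$, (7) gives

$$\rho_m<|q_m-a_k|\le\ell_m+|x_m-a_k|\le4(\ell_k+|x_k-x_m|).\tag{9}$$

By P-2) and $\beta>2$, it follows that $\sum_{k\prec m}\psi_k(x_m)\le C\rho_m^{-\beta}$. If all earlier powers are at most $1$, then $\rho_m\le1$ gives $p_m\le C\gamma2^{-\beta D}\le1$. This proves the power bound by induction.

Combining (8) and (9), for every active $n$ we have

$$\sum_{m\succ n}\ell_m^\beta\psi_m(a_n)\le\tau,\qquad\sum_{m\succ n}\ell_m^\beta\psi_n(x_m)\le\tau,\qquad\tau=CD2^{-\beta D}.\tag{10}$$

Every BS $q$ satisfies $|q-x_k|\ge d_k>\ell_k/2$, and hence $|q-x_k|^{-\beta}\le3^\beta\psi_k(q)$. For $k\prec n$, (7) gives $\psi_k(a_n)\le4^\beta\psi_k(x_n)$. The noise plus interference at $a_n$ is therefore at most $C(I_n+Z_n)$, where

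$$Z_n=\sum_{m\succ n}p_m\psi_m(a_n).$$

The triangle inequality implies

$$\psi_k(x_m)\psi_m(a_n)\le2^\beta\psi_k(a_n)\big(\psi_k(x_m)+\psi_m(a_n)\big).$$

Substitute S3) into $Z_n$, exchange the sums over $m$ and $k$, and apply (10). We obtain

$$Z_n\le\gamma\tau+C\gamma\tau\sum_kp_k\psi_k(a_n)\le C\gamma\tau\big((1+\gamma)I_n+Z_n\big).$$

For small $c_0$ this gives $Z_n\le I_n$, uniformly in $D$. The signal power is at least $3^{-\beta}\gamma I_n$ by (7). Thus $\mathrm{SINR}_n\ge c2^{D/2}$, and (6) gives the result. ∎

### D. Proof of Theorem 1

Proposition 1 gives the outer bound. Lemma 2 and Proposition 2 give a schedule with WSR at least $(cM/\Lambda)\sum_{|u|\le1}W(u)$.

It remains to treat the larger squares. For $i\ge1$, put

$$X_i=\sum_{|u|=2^i}W(u),\qquad k_i=\lfloor2^{\theta(i-1)}\rfloor+1.$$

When $|u|=2^i$, the value $W(u)$ is the maximum, over unit squares in $u$, of their $k_i$-th largest user weight. Hence $X_i$ is nonincreasing, and it vanishes once $k_i>K$. Grouping the indices into intervals $[D,2D)$ shows that $\sum_iX_i\le C\Lambda DX_D$ for some $D\ge1$.

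Color the squares of side $2^D$ by their two indices modulo three, and choose one color at random. In each square $u$ of that color with $W(u)>0$, take $k_D$ users of weight at least $W(u)$. Let one of them, chosen uniformly, transmit to its nearest BS with power $P=2^{\theta(D-1)}$.

The average power of each user is at most $P/k_D\le1$. At a serving BS, the signal is at least $P$ and the interference is at most $CP2^{-\beta D}\le C$. By (6), the WSR is at least $cMDX_D$.

Choose the first or the second schedule according to whether the small or the large squares have more total value. Its WSR is at least $(cM/\Lambda)\sum_uW(u)$. All steps take polynomial time, so (5) and Proposition 1 prove the algorithmic claim.

Finally, $\mathcal R$ is closed, convex and downward closed. Since the bound holds for all nonnegative weights, (5) and the separating hyperplane theorem give $(cM/\Lambda)\mathcal P\subseteq\mathcal R$. ∎

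The shadowing uncertainty was used only to merge BSs. It can be exchanged for an additive term.

**Corollary 1.** *Assume A-1)–A-3), except that the gain matrix is fixed and known to the users. Suppose $\mathbf R$ is achieved by codes in which each user addresses a single BS. Then some $\mathbf R'\in\mathcal R$ satisfies*

$$R_n\le C\Lambda R'_n+CM\quad\text{for all }n.$$

*Proof.* At most $\#\mathcal A$ BSs decode messages from $\mathcal A$. In the proof of Proposition 1, keep their true gains and give each its own weak and strong receivers. By (2) and (3), each weak receiver costs at most $CMT$. Each strong receiver is $C$-close to $\phi^{v(q)}$ and needs one application of Lemma 1. Hence $\sum_{n\in\mathcal A}R_n\le CM(f(\mathcal A)+\#\mathcal A)$. The summation in (5) and the separation argument now give $\mathbf R\in C\Lambda\mathcal R+[0,CM]^N$. ∎

## V. Examples and Tightness

If $k$ users share one location, $f(\mathcal N)$ has order $\log(1+k\,\mathrm{SNR})$. The outer bound then has the order of the multiple access sum capacity.

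Next, place $k$ users on a $\sqrt k\times\sqrt k$ grid of spacing $d\le1$, with $d/4\le d_n\le d$. Here $f(\mathcal N)\le C(k+\log\mathrm{SNR})$. Once $k\ge\log\mathrm{SNR}$, no code in our model gives an average rate above $CM$ per user, however large the SNR is.

A third example shows that the factor $\Lambda$ is necessary.

*Proof of Theorem 2.* Take one BS and $N\ge2$ users, with user $n$ at distance $2^{-n}$. Then $\Lambda$ has order $\log N$.

Every nonempty set $\mathcal A$ contains a user $n\ge\#\mathcal A$, whose interference-free rate is at least $cMn$ by (6). The equal rates $R_n=cM$ therefore satisfy all multiple access constraints [19], for every admissible shadowing. They belong to $\mathcal C$.

Now fix a schedule and the nominal gains $g_n=2^{\beta n}$. Let $s_{n,1},\dots,s_{n,M}$ be the eigenvalues of $\mathbf H_n\mathbf S_n\mathbf H_n^H\mathbf C_n^{-1}$, and let $\mathbf G$ be the total received covariance. Then

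$$\sum_{n,k}\frac{s_{n,k}}{1+s_{n,k}}=\operatorname{Tr}\big((\mathbf G-\mathbf I)\mathbf G^{-1}\big)\le M,\qquad \mathbb E\sum_ks_{n,k}\le M2^{\beta n}.$$

For $s\ge0$ and $\Theta>0$,

$$\log(1+s)\le\big(1+\log(1+\Theta)\big)\frac{s}{1+s}+\frac s\Theta .$$

For $s\le\Theta$, this follows from $\log(1+s)\le s$, even without the last term. For $s>\Theta$, combine the case $s=\Theta$ with $\log(1+s)\le\log(1+\Theta)+s/\Theta$.

Taking $\Theta=2^{(\beta+1)n}$ for user $n$ gives $\sum_nR_n/n\le CM$ throughout $\mathcal R$. Equal rates in $\mathcal R$ are thus at most $CM/\log N$. ∎

## VI. Conclusion

Under A-1)–A-3), scheduling, power control and BS selection achieve the capacity region of every planar uplink network within a doubly logarithmic factor. This is the exact order of the worst-case loss from treating interference as noise. The guarantee is uniform in the number of antennas, the number of BSs and the extent of the network.

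Our constants are not optimized, and the algorithm is centralized. We have not determined whether more elaborate codes always achieve a constant fraction of $M\mathcal P$. Widely different power budgets or array sizes also remain to be treated.

## Appendix A: Proof of Lemma 1

We draw a second message from the posterior distribution, as in the Nishimori identity of Bayesian inference [20]. The two messages produce nearly the same received signal. As in [12], such alignment is unlikely when the transmitted signals are far apart.

Write $O=O_g$ and $V=V_g$. Let $\mathbf F$ denote all fading matrices in $O$, and write the channel as $\mathbf y(t)=\mathbf H(t)\mathbf s(t)+\mathbf z(t)$. Put $v(t)=\sum_ng_n\operatorname{Var}(\mathbf s_n(t)\mid U)$.

Averaging $\mathbf H(t)\operatorname{Cov}(\mathbf s(t)\mid U)\mathbf H(t)^H$ over the fading gives $v(t)\mathbf I$. The Gaussian entropy bound and the concavity of $\log\det$ therefore yield

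$$I(\Omega;O\mid U)\le MV(U).\tag{11}$$

**Step 1)** Put $\tilde U=(U,\omega)$. Draw $\Omega'$ from the law of $\Omega$ given $(O,\tilde U)$, conditionally independently of $\Omega$. Let $\mathbf s'$ be the signals corresponding to $(\Omega',U)$, and define

$$\Delta(t)=\sum_ng_n\|\mathbf s_n(t)-\mathbf s_n'(t)\|^2,\qquad J=\sum_t\mathbb E\log(1+\Delta(t)).$$

The triples $(\Omega,O,\tilde U)$ and $(\Omega',O,\tilde U)$ have the same law. In particular, $\mathbf F$ is independent of $(\Omega',\tilde U)$. Also, both $\mathbf y-\mathbf H\mathbf s$ and $\mathbf y-\mathbf H\mathbf s'$ have the law of the noise. Consequently

$$E:=\sum_t\|\mathbf H(t)(\mathbf s(t)-\mathbf s'(t))\|^2\quad\text{satisfies}\quad\mathbb E[E]\le4MT.$$

For fixed $\mathbf s,\mathbf s'$ and independently drawn fading, the expectation of $e^{-E}$ is $\prod_t(1+\Delta(t))^{-M}$. Use the variational inequality $D(\mu\|\nu)\ge\mathbb E_\mu\varphi-\log\mathbb E_\nu e^\varphi$ with $\varphi=-E$. Here $\mu$ is the law of $\mathbf F$ given $(\Omega,\Omega',\tilde U)$, and $\nu$ is its unconditional law. Averaging gives

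$$I(\Omega;\mathbf F\mid\Omega',\tilde U)=I(\Omega,\Omega',\tilde U;\mathbf F)\ge MJ-4MT.$$

By data processing,

$$I(\Omega;O\mid\tilde U)\ge I(\Omega;\Omega',\mathbf F\mid\tilde U)\ge I(\Omega;\Omega'\mid\tilde U)+MJ-4MT.$$

Now $I(\Omega;O\mid U)=I(\omega;O\mid U)+I(\Omega;O\mid\tilde U)$. Combining these relations with (11), we get

$$H(\omega\mid U)+I(\Omega;\Omega'\mid\tilde U)\le M(V(U)-J)+4MT+H(\omega\mid O,U).\tag{12}$$

**Step 2)** We reveal the size of $\Delta(t)$ relative to the already known level $v(t)$. Using this relative scale avoids the $\log\log\mathrm{SNR}$ term. Put

$$j(t)=\Big\lfloor\log\frac{1+v(t)}{1+\Delta(t)}\Big\rfloor,\qquad U'=\big(\tilde U,\Omega',(j(t))_{t\le T}\big).$$

Both $\mathbf s'(t)$ and $(1+v(t))e^{-j(t)}$ are determined by $U'$. The latter lies between $1+\Delta(t)$ and $e(1+\Delta(t))$. A conditional variance is at most the mean squared distance from any known vector. Hence

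$$V(U')\le J+T.\tag{13}$$

Given $U$, the signals $\mathbf s$ and $\mathbf s'$ have the same law, so $\mathbb E[\Delta(t)\mid U]\le4v(t)$. Jensen's inequality gives $\mathbb E[-j(t)]^+\le1+\log5<3$. Thus

$$\sum_t\mathbb E|j(t)|\le V(U)-J+6T.$$

An integer random variable $j$ has entropy at most $\mathbb E|j|+\log\sum_{k\in\mathbb Z}e^{-|k|}\le\mathbb E|j|+1$. Therefore

$$H\big((j(t))_{t\le T}\big)\le V(U)-J+7T.\tag{14}$$

By the chain rule, $I(\Omega;U'\mid U)$ is at most the sum of the left sides of (12) and (14). Using (13), this sum is at most

$$(M+1)\big(V(U)-V(U')\big)+(5M+8)T+H(\omega\mid O,U).$$

Since $5M+8\le13M$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Let $\delta_n$ be the number of squares of side at most $1$ owned by user $n$. These are the $\delta_n$ smallest squares of its column, because two columns that meet stay together up to side $1$. We have $\sum_{|u|\le1}W(u)=\sum_nw_n\delta_n$. Discard the users with $\delta_n=0$.

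Put $t_n=\lfloor\log_2(e_n/\ell_n)\rfloor$. Classify each user by the power of two $D$ with

$$D\le\max(\delta_n,t_n-2)<2D,$$

and by whether $\delta_n\ge t_n-2$. There are $O(\Lambda)$ classes, and every user satisfies $e_n\le2^{2D+2}\ell_n$. Select the class with the largest $\sum w_n\delta_n$. It suffices to find a $D$-regular subset $\mathcal L$ of this class for which this sum is at most $CD\sum_{n\in\mathcal L}w_n$.

If $\delta_n\ge t_n-2$ in the class, each user owns its entire stack and $\delta_n<2D$. We take $\mathcal L$ to be the whole class.

Otherwise $\rho_n\le e_n/8$ throughout the class. Scan its users by decreasing weight, and keep a user if its stack shares no square with that of a user already kept. Charge each rejected user to an earlier kept user whose stack it meets. Charge each kept user to itself.

Suppose $m$ is charged to $n$, and let $u$ be a common square of their stacks. Then

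$$|q_n-x_m|\le d_n+\sqrt2\,|u|<3|u|<e_m.$$

The definition of $e_m$ forces $|q_n-x_m|<2d_m$. Each of the $\delta_m$ squares $u'$ counted for $m$ therefore lies within $2|u'|$ of $q_n$. Its side is between $2^{-D}\ell_n$ and $2^{3D}\ell_n$. There are only $O(D)$ such squares, and each has one owner. Since $w_m\le w_n$, the total of $w_m\delta_m$ charged to $n$ is at most $CDw_n$. The kept users form the required set. ∎

## Appendix C: Proof of Lemma 3

**Step 1)** We establish two properties of the walk. First, for every disc $\mathcal B$ of radius $r$ and every $j$,

$$\Pr\big(a_n\in\mathcal B,\ G_n(r)\ge j\big)\le2^{-j}.\tag{15}$$

After step $i$, the walk moves by at most $r_i/3$ in total. The possible endpoints under the two choices at that step are thus at least $r_i/3$ apart. If $r_i\ge8r$, at most one choice can lead into $\mathcal B$. This proves (15).

Second, if a BS $q$ lies at distance $s\in(0,\ell_n/2]$ from $a_n$, then step $G_n(s)+1$ exists and

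$$s/4\le r_{G_n(s)+1}<8s.\tag{16}$$

To see this, put $i=G_n(s)$. The search radius at $z_i$ is $r_i/4\ge2s$, also when $i=0$. The walk cannot stop there, since $q$ would be within range. So step $i+1$ exists, and $r_{i+1}<8s$. If $r_{i+1}<s/4$, then $|a_n-z_i|<s/3$ and hence $2s/3<|q-z_i|<4s/3$. This contradicts the choice of a farthest BS.

**Step 2)** We prove (8). Write $s_m=|q_m-a_n|$. Every user in the sum has

$$\rho_m<2^{-G_n(s_m)}s_m,\qquad\rho_m\le\rho_n.$$

Apply P-1) to each possible value of $\rho_m$. It shows that the users with $s_m\in(r/2,r]$ and $\rho_m\le\sigma\le r$ contribute at most $C(\sigma/r)^{\beta-2}$.

For $s_m>\ell_n/2$, take $\sigma=\min(r,\rho_n)$ and sum over powers of two $r\ge\ell_n$. The total is $O(D)$.

For $s_m\le\ell_n/2$ and a given value $j=G_n(s_m)$, (16) confines $s_m$ to $O(1)$ dyadic ranges. Taking $\sigma=2^{-j}r$, their contribution is at most $C2^{-(\beta-2)j}$. Summing over $j$ proves (8).

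**Step 3)** Fix $m$. If $n$ blocks $m$, then for some integer $h\ge0$, with $r=2^h\rho_m$,

$$|a_n-q_m|\le r\quad\text{and}\quad G_n(r)\ge h-1.\tag{17}$$

Indeed, let $s=|a_n-q_m|$ and take the least $h\ge0$ with $s\le r$. If $h\ge1$, blocking gives $G_n(s)\ge h$. Since $r<2s$, we also have $G_n(r)\ge G_n(s)-1$.

Fix $h$, and consider the users $n\prec m$ for which (17) is possible. By (7), they satisfy $|x_n-q_m|\le r+3\ell_n$.

Those with $\ell_n<r$ have $G_n(r)=0$. They matter only for $h\le1$, and then P-2) bounds their number by a constant.

List the others as $n_1,n_2,\dots$, by nondecreasing $\ell_n$. Each lies within $4\ell_n$ of $q_m$. For a power of two $\sigma$, only $O(1)$ of them have $\sigma\le\ell_n<2^D\sigma$, by P-1) at side $2^{D-1}\sigma$. There is thus a constant integer $k$ such that

$$\ell_{n_{j+k}}\ge2^{20D}\ell_{n_j}\quad\text{whenever both users exist.}$$

Suppose (17) holds for $n=n_j$. Consider the users $n'=n_{1+ik}$ with $i\ge1$ and $1+(i+1)k\le j$. There are at least $j/k-2$ of them. Each satisfies

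$$2^{20}r\le\ell_{n'}\le2^{-20D}\ell_n,\qquad e_{n'}\le2^{2D+2}\ell_{n'}<1.$$

So there is a BS at distance $e_{n'}\ge2d_{n'}$ from $x_{n'}$. This BS and $q_{n'}$ are more than $\ell_{n'}/2$ apart. One of them is therefore at a distance $s$ from $a_n$ with

$$\ell_{n'}/4\le s\le e_{n'}+4\ell_{n'}+r\le2^{2D+3}\ell_{n'}\le\ell_n/2.$$

By (16), the walk of $n$ has a step length in $[\ell_{n'}/16,\,2^{2D+6}\ell_{n'})$. These intervals are disjoint for different $n'$, and they all lie above $8r$. Hence $G_n(r)\ge j/k-2$.

By (15), the expected number of users that block $m$ is at most

$$C+\sum_{h\ge0}\sum_{j\ge1}2^{-\max(h-1,\ j/k-2)},$$

which is a finite constant. ∎
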